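\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rl}{R^{*}_{\mathrm{lin}}}
\allowdisplaybreaks

\begin{document}
\title{Secure Coded Caching with More Colluding Users than Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure coded caching, a server with $N$ files serves $K$ users with caches of size $M$. Any $l$ colluding users must learn nothing from their caches, and only their own requests from the delivery. The scheme of Ma and Shao has load at least $l$, while their outer bound is at most $N/2$. We study this gap for $2\le N\le l$. Let $\Phi=K\log(1+Nl/K)$. For long files and every integer $t\ge1$, we achieve load $N+\Phi/t$ with memory $N(t+1)2^{t+2}$. For $l\le(1-1/N)K$, we prove a matching outer bound for linear placement with arbitrary delivery. The optimal load of such codes is $(1+o(1))\Phi/\log M$ whenever this quantity is much larger than $N$ and much smaller than $l$, and we determine it within absolute constant factors for every $M\ge2$. For unrestricted codes with any file size and $l\le K/2$, we prove that load $l^{1-o(1)}$ is necessary whenever $\log M=l^{o(1)}$, even with two files.
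\end{abstract}

\section{Introduction}\label{s1}
Caching lets a network spend storage in quiet hours to save transmissions in busy hours. In coded caching \cite{mn}, the caches are designed so that one broadcast symbol is useful to many users. When the files are paid content, each user should also learn nothing about the files it did not order. Ravindrakumar \emph{et al.} \cite{rav} met this requirement by secret sharing. For their model, Fang, Liu and Kang found the end points of the optimal tradeoff \cite{fang1} and the whole tradeoff for three users \cite{fang2}. These works assume that users do not cooperate.

Ma and Shao \cite{ms} allowed any $l$ of the $K$ users to collude. With $N$ files, their main theorem achieves the memory load and communication load
\begin{equation}\label{old}
M=\frac{N\binom{K-1}{t-1}+\binom{K-1}{t}}{\binom{K-l}{t}},\qquad
R=\frac{\binom{K}{t+1}}{\binom{K-l}{t}},\qquad
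0\le t\le\max\Big\{\Big\lceil\frac{K+1}{l}-2\Big\rceil,0\Big\},
\end{equation}
by a linear code. They proved that most of these points are optimal within a factor of $12$ when $K\le3N$. However, every load in \eqref{old} is at least $l$, as one sees by counting the $(t+1)$-sets that meet a fixed $l$-set once. For $l\ge N$, their outer bound is $\lfloor N/2\rfloor$. The gap is therefore unbounded when a small library must be protected against a large coalition.

In this regime each file goes to many users, so the problem is related to unconditionally secure broadcast encryption, where one message is sent to a chosen set. Applying the basic scheme of Fiat and Naor \cite{fn} to each file gives load $N$ with memory $N\sum_{i\le l}\binom{K-1}{i}$. Blundo and Cresti \cite{bc} proved storage bounds for the case in which the chosen users compute a common key. Luby and Staddon \cite{ls} bounded the storage--communication tradeoff in combinatorial models, and Watanabe and Shikata \cite{ws} gave constructions with longer ciphertexts. Sun \cite{sun} studied the Shannon-theoretic tradeoff without collusion. An outer bound for caching must also allow the caches to depend on the files, and the $N$ files to be encoded jointly.

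This paper makes three contributions for $2\le N\le l$. Throughout, logarithms have base two and
\[
\Phi=K\log(1+Nl/K).
\]
\begin{itemize}
\item We give an inner bound that passes below load $l$. For long files, load $N+\Phi/t$ is achievable with memory $N(t+1)2^{t+2}$. This improves on \eqref{old} by an unbounded factor as $l/N$ and the memory grow.
\item For linear placement, arbitrary delivery and $l\le(1-1/N)K$, we show that the new scheme is asymptotically optimal, including the leading constant, in the range $N\ll R\ll l$.
\item For unrestricted codes and $l\le K/2$, we raise the outer bound from $\lfloor N/2\rfloor$ to $l^{1-o(1)}$ whenever $\log M=l^{o(1)}$. This bound does not depend on the file size.
\end{itemize}

Several tools come from earlier work. The scheme combines keys indexed by sets of users \cite{fn} with the extraction of secret symbols from a partly exposed string \cite{ow}. The use of long messages to remove the dependence on the number of users is in the spirit of \cite{mn,aa}. The first outer bound uses a sampling argument like Karger's for matroids \cite{karger}. The second uses conditionally independent copies, as in \cite{zy}, and its potential function is modeled on the entropy in Nayak's bound for quantum random access codes \cite{nayak}.

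Section \ref{s2} gives the model and Section \ref{s3} states the results. Section \ref{s4} describes the scheme. Section \ref{s5} prepares the outer bounds, whose proofs are completed in the appendices. Section \ref{s6} concludes.

\section{Problem Formulation}\label{s2}
\subsection{System Description}
We use the model of \cite{ms}. A server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each, and independent private randomness on a finite set. Before the requests are known, it gives user $k\in[K]$ a cache $Z_k$. After learning the demand vector $D=(d_1,\dots,d_K)\in[N]^K$, it broadcasts a message $X_D$ over an error-free link. We write $Z_S=(Z_k)_{k\in S}$ and $W_S=(W_n)_{n\in S}$. All entropies are measured in units of $F$ bits, so $H(W_n)=1$.

\subsection{Formal Statement}
Let $l\in[K-1]$. In an $(M,R)$ secure caching code, each $Z_k$ and each $X_D$ is a function of the files and the randomness, of size at most $MF$ and $RF$ bits respectively. For every $D$, every user $k$ and every set $L$ of $l$ users, we require
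\begin{gather}
H(W_{d_k}\mid X_D,Z_k)=0,\label{dec}\\
I(W_{[N]};Z_L)=0,\label{sec1}\\
I(W_{[N]\setminus\{d_i:\,i\in L\}};X_D,Z_L)=0.\label{sec2}
\end{gather}
By \eqref{sec1} a user cannot simply store the library, so memory larger than $N$ can still be useful.

A code has \emph{linear placement} if the files and the randomness used in the placement are uniform vectors over a finite field, and each $Z_k$ is a linear function of them. Its delivery and decoding functions may be arbitrary.

\begin{definition}
The pair $(M,R)$ is achievable if an $(M,R)$ secure caching code exists for some $F$. The infimum of the achievable $R$ at memory $M$ is $R^*(M)$. The same infimum over codes with linear placement is $\Rl(M)$.
\end{definition}

\section{Main Results}\label{s3}
The function $u\mapsto u\log(1+l/u)$ is increasing and concave. In particular,
\begin{equation}\label{phi}
l\log(1+N)\le\Phi\le Nl\log e .
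\end{equation}
We begin with the inner bound.

\begin{theorem}\label{T1}
For all $N$, $K$, $l\in[K-1]$ and every integer $t\ge1$, the pair
\[
M=N(t+1)2^{t+2},\qquad R=N+\frac{\Phi}{t}
\]
is achievable with linear placement and sufficiently long files. The code also satisfies \eqref{sec1} and \eqref{sec2} for all sets of fewer than $l$ users.
\end{theorem}

By \eqref{phi}, both loads stay bounded as $K\to\infty$. The next theorem shows that $\Phi$ is the right coefficient under linear placement.

\begin{theorem}\label{T2}
Let $2\le N\le l\le(1-1/N)K$. Every $(M,R)$ code with linear placement satisfies $R\ge N$ and
\[
R\log M\ge\Big(1-6\sqrt{R/l}\Big)\Phi .
\]
\end{theorem}

Our second outer bound needs no linearity.

\begin{theorem}\label{T3}
Let $2\le N\le l\le K/2$. Every $(M,R)$ code, with any file size, satisfies
\[
R\ge\frac{l^{\,1-2/(r+1)}}{9\,\big(4\log(22lM)\big)^{r}}\qquad\text{for every integer } r\ge1 .
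\]
\end{theorem}

Comparing the inner and outer bounds gives the following. In the asymptotic statements, all of $N,K,l,M$ may vary.

\begin{corollary}\label{C1}
Let $2\le N\le l\le(1-1/N)K$ and $M\ge2$, and put $\hat R=\Phi/\log M$.
\begin{itemize}
\item[a)] If $\hat R/N\to\infty$ and $\hat R/l\to0$, then
\[
\Rl(M)=(1+o(1))\,\frac{K\log(1+Nl/K)}{\log M}.
\]
\item[b)] With $R_0=\min\{l,N+\hat R\}$, we always have $R_0/49\le\Rl(M)\le36R_0$.
\item[c)] If $l\le K/2$, $l\to\infty$ and $\log M=l^{o(1)}$, then $\log R^*(M)/\log l\to1$.
\end{itemize}
\end{corollary}

The scheme of Theorem \ref{T1} caches only keys and treats the files separately. Thus, in the range of part a) and under linear placement, neither caching file shares nor coding across files improves the leading term.

\section{Cache Assignment and Communication Scheme}\label{s4}
We prove Theorem \ref{T1} and then give an example.

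\subsection{The General Caching Scheme}
For integers $1\le s\le a$, define
\begin{equation}\label{gam}
\Gamma(a,l,s)=\frac{\binom{a+l-1}{s-1}}{\binom{a-1}{s-1}}=\prod_{i=1}^{s-1}\Big(1+\frac{l}{a-i}\Big).
\end{equation}
For $a\in[K]$, let $s_a$ be the largest $s\in[a]$ with $\Gamma(a,l,s)\le2^t$. When $a$ users request a file, each symbol sent for it will serve at least $s_a$ of them. Symbols lie in a binary extension field with more elements than any code length below. These lengths do not depend on the field.

\subsubsection{Key Precoding}
Put $v=(l+1)^{t+1}$ and $p_j=1-(l/(l+1))^j$ for $j\in[t+1]$, so that $p_jv$ is an integer. An \emph{array of type $j$} consists of independent uniform key symbols indexed by $x\in[v]^K$. User $k$ holds the $p_jv^K$ keys with $x_k\le p_jv$. Let $\nu$ be a common multiple of the numbers $p_jv^K$. A \emph{bundle} consists of $\nu/(p_jv^K)$ independent arrays of each type $j$. Each user holds $(t+1)\nu$ keys of a bundle.

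Given a set $A$ of $a\ge1$ users, we derive \emph{pads} from a bundle as follows. Divide each array into groups of $v^{K-a}$ keys according to $(x_k)_{k\in A}$. A user in $A$ holds either all or none of a group. Keep the groups held by at least $s_a$ users of $A$. Put $l_a=\min\{l,K-a\}$. Multiply each kept group of type $j$ by a Vandermonde matrix with $(1-p_j)^{l_a}v^{K-a}$ rows, which is an integer number. The resulting symbols are the pads.

\begin{lemma}\label{L1}
The pads of a bundle have the following properties.
\begin{itemize}
\item[a)] They are jointly uniform and independent of the keys held by any set of at most $l$ users outside $A$.
\item[b)] For each user in $A$, the groups it holds give the same number $P_a\ge\nu2^{-t-2}$ of pads. There are at most $aP_a/s_a$ pads in total.
\end{itemize}
\end{lemma}

\begin{proof}
A set as in a) has at most $l_a$ members. It therefore misses at least $(1-p_j)^{l_a}v^{K-a}$ keys in each group of type $j$. The Vandermonde matrix restricted to the missed keys has full row rank. Different groups are independent, which proves a).

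Counting the kept groups held by one user of $A$ gives
\[
P_a=\nu\sum_{j=1}^{t+1}(1-p_j)^{l_a}\Pr[\mathrm{Bin}(a-1,p_j)\ge s_a-1].
\]
Each pad is counted by at least $s_a$ users, so there are at most $aP_a/s_a$ pads.

To bound $P_a$, let $\tau$ be the $(s_a-1)$th smallest of $a-1$ independent uniform points in $[0,1]$, with $\tau=0$ if $s_a=1$. Put $\xi=(1-\tau)^l$. Then $\E\xi$ is the probability that $l$ further uniform points all exceed $\tau$. Hence $\E\xi=1/\Gamma(a,l,s_a)\ge2^{-t}$. Put $\beta=(l/(l+1))^l\in[1/3,1/2]$. The binomial probability above equals $\Pr[\tau\le p_j]=\Pr[\xi\ge\beta^j]$, and $(1-p_j)^{l_a}\ge\beta^j$. If $j_0\ge1$ is the least index with $\beta^{j_0}\le\xi$, then $\beta^{j_0}\ge\beta\xi$. Summing the geometric series gives
\[
\frac{P_a}{\nu}\ge\E\sum_{j=1}^{t+1}\beta^j\,\mathbf 1\{\xi\ge\beta^j\}
\ge\frac{\beta}{1-\beta}\big(\E\xi-\beta^{t+1}\big)\ge2^{-t-2}.\qedhere
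\]
\end{proof}

\subsubsection{Placement Strategy}
Let each file have $F_0$ symbols, where $F_0$ is a common multiple of $P_1,\dots,P_K$. For each file, the server generates $\max_aF_0/P_a$ bundles. All bundles are independent of each other and of the files. Each user caches the keys it holds.

\subsubsection{Transmission Strategy}
Suppose that $W_n$ is requested by a set $A$ of $a\ge1$ users. The server takes $F_0/P_a$ bundles of file $n$ and forms their pads for $A$. It encodes $W_n$ with an MDS code of dimension $F_0$ whose length is the number of these pads. It adds one pad to each coded symbol and broadcasts the sums. Nothing is sent for a file that nobody requests.

\subsubsection{Proof of Achievability}
Each user in $A$ can compute $F_0$ of the pads. It obtains $F_0$ coded symbols and decodes $W_n$, so \eqref{dec} holds. The caches contain only keys, so \eqref{sec1} holds.

Let $|L|\le l$, and suppose that no user in $L$ requests $W_n$. By Lemma \ref{L1}, the transmission for file $n$ and the keys of file $n$ held by $L$ are jointly independent of $W_n$. The pairs formed by a file and its bundles are mutually independent. Hence the whole view of $L$ is independent of the tuple of files that $L$ did not request. This is \eqref{sec2}.

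\subsubsection{The Rate Pair of the Proposed Scheme}
The memory load is at most $N(t+1)\nu/\min_aP_a\le N(t+1)2^{t+2}$. A file with $a$ requests contributes at most $a/s_a$ to the communication load. If $s=s_a<a$, then
\[
t<\log\Gamma(a,l,s+1)\le s\log\Big(1+\frac l{a-s}\Big)\le\frac{s}{a-s}\,a\log\Big(1+\frac la\Big).
\]
Thus $a/s_a\le1+a\log(1+l/a)/t$, which also holds if $s_a=a$. The numbers of requests for the $N$ files sum to $K$. By concavity, the total load is at most $N+\Phi/t$. This proves Theorem \ref{T1}.

\subsection{Example}
The pad construction can be seen in one small array. Take $K=5$, $l=2$, $v=2$ and $p=1/2$, so that each user holds $16$ of $32$ keys. For $A=\{1,2\}$ there are four groups of eight keys. Any two of the users $3,4,5$ miss two keys in each group, so a group gives two pads. If we keep the three groups held by at least one user of $A$, each of these users knows four of six pads. A $(6,4)$ MDS code then delivers the file with load $3/2$ and memory $4$. If we keep only the group held by both, the load is $1$ and the memory is $8$.

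For a larger system, take $N=2$, $K=2000$ and $l=1000$. The smallest load in \eqref{old} is $1999$. Theorem \ref{T1} gives load $2+2000/t$, which is $202$ at $t=10$, with $M=90112$.

\section{Proof of Outer Bounds}\label{s5}
Both outer bounds concern the variable $T_D=(X_D,W_{[N]})$. They use the code through the following lemma.

\begin{lemma}\label{L2}
Let $2\le N\le l\le K-1$. Every $(M,R)$ code has these properties.
\begin{itemize}
\item[a)] $I(T_D;Z_S)\le R$ whenever $|S|\le l$.
\item[b)] Let $L$ be a set of $l$ users, none of whom requests $W_{d_k}$. If $U$ is a function of $Z_L$, then $I(T_D;Z_k\mid U)\ge1$.
\item[c)] $M\ge1$ and $R\ge N$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{sec1}, $I(T_D;Z_S)=I(X_D;Z_S\mid W_{[N]})\le R$. By \eqref{dec} and \eqref{sec2},
\[
I(T_D;Z_k\mid U)\ge I(W_{d_k};Z_k\mid X_D,U)=H(W_{d_k}\mid X_D,U)=1.
\]
Taking $U$ constant gives $M\ge1$. Finally, if $l$ users $L$ together request all files, then $N=I(W_{[N]};X_D\mid Z_L)\le R$.
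\end{proof}

When $R\ll l$, part a) forces the information that a user has about $T_D$ to be largely available from a few other users. Part b) says that it is not available from users who request other files. A cache must therefore hold different information for many different demands. Appendix \ref{A} counts this information with subspaces and proves Theorem \ref{T2}. Appendix \ref{B} counts it with conditionally independent copies of $T_D$ and proves Theorem \ref{T3}. Corollary \ref{C1} is proved in Appendix \ref{C}.

\section{Conclusion}\label{s6}
When the colluding users far outnumber the files, secure coded caching can operate far below load $l$. For linear placement and $2\le N\le l\le(1-1/N)K$, we found the tradeoff within constant factors for $M\ge2$, and found its leading term for $N\ll R\ll l$. For unrestricted codes and $l\le K/2$, we found the exponent of the load when $\log M=l^{o(1)}$. We do not know whether Theorem \ref{T2} holds for nonlinear placement. Our scheme uses files whose length is at least exponential in $K$, and we have not tried to shorten them.

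\appendices
\section{Proof of Theorem \ref{T2}}\label{A}
Lemma \ref{L2} gives $R\ge N$ and $M\ge1$. Put $\delta=\sqrt{R/l}$. We may assume $\delta<1/6$, since otherwise there is nothing more to prove. Set
\[
\rho=R/N,\qquad a=\lfloor K/N\rfloor,\qquad b=\lceil\rho/\delta\rceil,\qquad s=\lfloor(1-2\delta)a/\rho\rfloor .
\]
Then $Nb\le\delta l+N\le2\delta l$, so $b\le a$. Also $s\le a$. Since $aN\ge K-R$ and $R/K\le\delta^2$,
\begin{equation}\label{sbig}
s-1\ge(1-2\delta-3\delta^2)K/R>0 .
\end{equation}

\subsection{Isolating One File}
Fix a demand in which each file has $\lfloor K/N\rfloor$ or $\lceil K/N\rceil$ requests. For each $n$, choose a set $A_n$ of $a$ users who request $W_n$, and a subset $S_n\subseteq A_n$ of size $b$. Put $C_n=S_1\cup\dots\cup S_{n-1}$. Choose $B_n$ disjoint from $C_n$ so that $B_n\cup C_n$ consists of $l$ users who do not request $W_n$. This is possible because $l\le K-\lceil K/N\rceil$.

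Apply a uniformly random permutation of the users to the demand and to all these sets, and call the resulting demand $D$. Information quantities are computed for each outcome, and $\E$ averages over outcomes. By the chain rule and Lemma \ref{L2}a),
\[
\sum_n I(T_D;Z_{S_n}\mid Z_{C_n})\le R .
\]
Fix an $n$ whose term has expectation at most $\rho$, and drop the index $n$. We call $(D,A,B,C)$ the \emph{configuration}. Given the configuration, $S$ is a uniform $b$-subset of $A$. The number $l'=|B|$ is fixed, and $l'\ge(1-2\delta)l$.

Identify each cache with the space of linear forms that it determines, and identify a space of forms with the random variable of their values. Dimensions are divided by the file length, so they equal entropies. For a set $I$ of users put $V_I=Z_C+\sum_{k\in I}Z_k$, and write $V_k=V_{\{k\}}$. For a subspace $U\supseteq Z_C$, define
\[
h(U)=I(T_D;U\mid Z_C).
\]
For $U'\subseteq U$ we have $0\le h(U)-h(U')\le\dim(U/U')$. Any two spaces $U,U'$ are independent given $U\cap U'$. Hence $I(T_D;U\mid U\cap U')\le I(T_D;U\mid U')$, that is,
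\begin{equation}\label{super}
h(U)-h(U\cap U')\le h(U+U')-h(U').
\end{equation}
This does not require $X_D$ to be linear. Lemma \ref{L2}b) gives
\begin{equation}\label{one}
h(V_k)-h(V_k\cap V_B)\ge1\qquad(k\in A).
\end{equation}

\subsection{A Widely Shared Subspace}
For each configuration, fix a subspace $Y\supseteq Z_C$ that minimizes
\[
\psi(Y)=\sum_{k\in A}\big[h(V_k)-h(V_k\cap Y)\big]+s\,h(Y).
\]
Let $f_j=\E h(V_I)$ for a uniform $j$-subset $I$ of $A$. Then $0=f_0\le\dots\le f_b\le\rho$, so $f_{j+1}-f_j\le\rho/b$ for some $j<b$. Comparing $Y$ with $V_I$ for this $j$ and using \eqref{super}, we get
\begin{equation}\label{psi}
\E\psi(Y)\le a\rho/b+s\rho\le(1-\delta)a .
\end{equation}

Put $U_k=V_k\cap Y$ and $U_I=Z_C+\sum_{k\in I}U_k$. For a uniform $j$-subset $I$ of $A$ and a uniform $k\in A\setminus I$, define
\[
c_j=\E\big[h(Y)-h(U_I)\big]\quad(0\le j\le a),\qquad
\Delta_j=\E\big[h(U_k)-h(U_k\cap U_I)\big]\quad(0\le j<a).
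\]
Both sequences are nonnegative and nonincreasing. We have $c_0\le a/s$ by \eqref{psi}, and $\Delta_j\le c_j-c_{j+1}$ by \eqref{super}. Since $V_k\cap U_I=U_k\cap U_I$, the inequality $\psi(Y)\le\psi(U_I)$ gives $sc_j\le(a-j)\Delta_j$. Thus $c_{j+1}\le(1-s/(a-j))c_j$, and
\[
c_j\le\frac as\,\pi_j,\qquad\text{where }\pi_j=\binom{a-j}{s}\Big/\binom as .
\]
We claim that, for $0\le j<a$,
\begin{equation}\label{decay}
\min\{1,\Delta_j\}\le2e\,\frac{a}{a-j}\,\pi_j=2e\binom{a-1-j}{s-1}\Big/\binom{a-1}{s-1}.
\end{equation}
If $j>a-s$, then $\Delta_j\le c_j=0$. Otherwise put $u=\lfloor(a-j)/s\rfloor\ge1$. For $i<j$ we have $\pi_{i+1}/\pi_i\ge1-1/u$. Hence $\pi_{j-i}\le e\pi_j$ for $0\le i\le\min\{u-1,j\}$. If $j<u$, this gives $1=\pi_0\le e\pi_j$, and \eqref{decay} follows. If $j\ge u$, then
\[
u\Delta_j\le\Delta_{j-u+1}+\dots+\Delta_j\le c_{j-u+1}\le\frac as\,e\pi_j ,
\]
and \eqref{decay} follows from $u\ge(a-j)/(2s)$.

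\subsection{Counting Dimensions in One Cache}
Draw a configuration and a uniform user $k\in A$. Conditionally on $(C,A\cup B,k)$, draw $m$ independent configurations from their conditional law, and mark their objects by superscripts. Each of them, together with $k$, has the original joint law. By symmetry, the sets $B^1,\dots,B^m$ are conditionally independent uniform $l'$-subsets of $(A\cup B)\setminus\{k\}$. For $i<i'$, put
\[
\ell_{i,i'}=h^i(U^i_k)-h^i\big(U^i_k\cap V_{B^{i'}}\big).
\]
The space $V_{B^{i'}}$ contains $U^i_I$ for $I=A^i\cap B^{i'}$. The size of $I$ is independent of $k$ and the $i$th configuration. Given its size $j$, the set $I$ is uniform in $A^i\setminus\{k\}$. The ratio of binomial coefficients in \eqref{decay} is the probability that such a set avoids a fixed $(s-1)$-subset of $A^i\setminus\{k\}$. Averaged over $j$, it is the probability that $B^{i'}$ avoids this subset, which is $1/\Gamma(a,l',s)$. By Jensen's inequality and \eqref{decay},
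\begin{equation}\label{theta}
\E\min\{1,\ell_{i,i'}\}\le\theta:=\frac{2e}{\Gamma(a,l',s)} .
\end{equation}

Define $Q^i=U^i_k\cap\bigcap_{i'>i}V_{B^{i'}}$. These spaces lie between $Z_C$ and $V_k$, and $Q^1,\dots,Q^{i-1}\subseteq V_{B^i}$. Therefore
\[
M\ge\dim(V_k/Z_C)\ge\sum_{i=1}^m\dim\big(Q^i/(Q^i\cap V_{B^i})\big).
\]
Repeated use of \eqref{super} gives $h^i(U_k^i)-h^i(Q^i)\le\sum_{i'>i}\ell_{i,i'}$. By \eqref{one}, the $i$th summand is at least
\[
h^i(Q^i)-h^i(V_k\cap V_{B^i})\ge1-\big[h^i(V_k)-h^i(U^i_k)\big]-\sum_{i'>i}\ell_{i,i'} .
\]
The summand is also nonnegative, so this lower bound on it remains valid when each $\ell_{i,i'}$ is replaced by $\min\{1,\ell_{i,i'}\}$. By \eqref{psi}, the bracket has expectation at most $1-\delta$. With \eqref{theta}, we obtain $M\ge m\delta-\binom m2\theta$. The choice $m=\lceil\delta/\theta\rceil$ gives
\[
M\ge\frac{\delta^2}{2\theta}=\frac{\delta^2}{4e}\,\Gamma(a,l',s).
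\]
By \eqref{gam}, \eqref{sbig} and concavity of the logarithm,
\[
\log\Gamma(a,l',s)\ge(s-1)\log(1+l'/a)\ge(1-2\delta-3\delta^2)(1-2\delta)\frac\Phi R\ge(1-4\delta)\frac\Phi R .
\]
Finally, $4ex^2\le9^x$ for $x\ge6$. Taking $x=1/\delta$ and using \eqref{phi}, we get $\log(4e/\delta^2)\le(2/\delta)\log3\le2\delta\Phi/R$. Hence $\log M\ge(1-6\delta)\Phi/R$, which proves Theorem \ref{T2}.

\section{Proof of Theorem \ref{T3}}\label{B}
\subsection{An Information Inequality}
Divide $[q^2]$ into $q$ groups of size $q$. A \emph{transversal} is a set with one element in each group.

\begin{lemma}\label{L3}
Let $C$, $V=(V_1,\dots,V_{q^2})$ and $T_A$, for each transversal $A$, be finite random variables. Let $w,H_0\ge1$. Suppose that $H(V\mid C)\le H_0$ and that, for every $A$,
\[
I(T_A;V\mid C)\le w,\qquad I(T_A;V_k\mid V_B,C)\ge g\quad\text{for all }k\in A,\ B\subseteq[q^2]\setminus A .
\]
Then $qg\le2w\log(22H_0)$.
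\end{lemma}

\begin{proof}
We may assume $g\ge0$. Let $\mu$ be a nonnegative weight function on the transversals, with total weight $|\mu|$. A \emph{sample} $S(\mu)$ is generated as follows. Independently of $(V,C)$, draw independent Poisson counts with means $\mu(A)$. For each $A$, draw that many copies of $T_A$ from its conditional law given $(V,C)$, with all copies conditionally independent. The sample consists of the counts and the copies. Put
\[
f_B(\mu)=I(S(\mu);V\mid V_B,C),\qquad
\gamma_{k,B}(\mu)=I(S(\mu);V_k\mid V_B,C)=f_B(\mu)-f_{B\cup\{k\}}(\mu).
\]
Two conditionally independent samples with weights $\mu$ and $\mu'$ carry the same information about $(V,C)$ as one sample with weight $\mu+\mu'$. Thus $\gamma_{k,B}$ is nondecreasing in $\mu$, and
\[
f_B(\mu+\mu')-f_B(\mu)=H(S(\mu')\mid S(\mu),V_B,C)-H(S(\mu')\mid V,C)
\]
is nonincreasing in $\mu$. Conditional independence also gives
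\begin{equation}\label{up}
f_\emptyset(\mu)\le\min\{|\mu|w,H_0\}.
\end{equation}

Write $\mu=\mu^-+\mu^+$, where $\mu^+$ is the part on transversals that contain $k$. The monotonicity of the increments gives
\[
f_{B\cup\{k\}}(\mu)\ge\tfrac12f_{B\cup\{k\}}(\mu^-)+\tfrac12f_{B\cup\{k\}}(\mu^-+2\mu^+).
\]
Also $\gamma_{k,B}(\mu^-+2\mu^+)\le\gamma_{k,B}(2\mu)$. Together these yield
\begin{equation}\label{step}
f_B(\mu)-\tfrac12f_{B\cup\{k\}}(\mu^-)-\tfrac12f_B(\mu^-+2\mu^+)\ge\gamma_{k,B}(\mu)-\tfrac12\gamma_{k,B}(2\mu).
\end{equation}

Let $\sigma_1,\dots,\sigma_{q^2}$ be independent and uniform on $\{0,2\}$, and let $\E$ average over them. For $0\le k\le q^2$, define
\[
B_k=\{i\le k:\sigma_i=0\},\qquad\mu_k(A)=q^{-q}\prod_{i\in A,\ i\le k}\sigma_i .
\]
For $k\ge1$ and $\lambda>0$, put $y_k(\lambda)=\lambda^{-1}\E\gamma_{k,B_{k-1}}(\lambda\mu_{k-1})$. Applying \eqref{step} to $\lambda\mu_{k-1}$ and $B_{k-1}$ gives
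\[
\lambda^{-1}\E\big[f_{B_{k-1}}(\lambda\mu_{k-1})-f_{B_k}(\lambda\mu_k)\big]\ge y_k(\lambda)-y_k(2\lambda).
\]
Sum this over $k$ and over $\lambda=\lambda_i:=2^i/(2e)$, $i\ge0$. The left side telescopes in $k$ and the right side telescopes in $i$. Since $f_B\ge0$ and $y_k(\lambda)\le H_0/\lambda\to0$, the bound \eqref{up} gives
\begin{equation}\label{sum}
\sum_ky_k(\lambda_0)\le\sum_{i\ge0}\frac{f_\emptyset(\lambda_i\mu_0)}{\lambda_i}
\le w\sum_{i\ge0}\min\Big\{1,\frac{2eH_0}{2^i}\Big\}\le w\big(\log(2eH_0)+2\big)\le w\log(22H_0).
\end{equation}

It remains to bound $y_k(\lambda_0)$ from below. With probability $\mu(A)e^{-|\mu|}\ge\mu(A)(1-|\mu|)$, the sample $S(\mu)$ consists of one copy of $T_A$ and nothing else. If $\mu_{k-1}(A)>0$, then $A$ is disjoint from $B_{k-1}$. Hence
\[
y_k(\lambda_0)\ge g\sum_{A\ni k}\E\big[\mu_{k-1}(A)(1-\lambda_0|\mu_{k-1}|)\big].
\]
We have $\E\mu_{k-1}(A)=q^{-q}$ and
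\[
\E\big[\mu_{k-1}(A)\,|\mu_{k-1}|\big]\le q^{-2q}\sum_{A'}2^{|A\cap A'|}=q^{-2q}(q+1)^q\le e\,q^{-q}.
\]
Each $k$ lies in $q^{q-1}$ transversals, so $y_k(\lambda_0)\ge g/(2q)$. The left side of \eqref{sum} is therefore at least $qg/2$.
\end{proof}

\subsection{Applying the Inequality to Blocks of Users}
Put $J=\lfloor l/2\rfloor$ and $\Lambda=2\log(22lM)$. Consider the demands in which $J$ users request $W_1$ and all others request $W_2$. For $i\le J$ and $i+j\le l$, let $\phi(i,j)$ be the average of $I(T_D;Z_S)$ over these demands and over all sets $S$ with $i$ users requesting $W_1$ and $j$ users requesting $W_2$. This function is nondecreasing in both arguments. Since $K-J\ge l$, Lemma \ref{L2} gives $0\le\phi\le R$ and $\phi(1,j)-\phi(0,j)\ge1$.

For $i+d\le J$, define
\[
\bar\phi(i,d)=\frac1J\sum_{j=0}^{J-1}\phi(i,j+d),\qquad G(i)=\bar\phi(i,0)-\bar\phi(0,0).
\]
Then $1\le G(i)\le R$ for $1\le i\le J$. Shifting the sum by $d$ replaces $d$ of its terms, so
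\begin{equation}\label{shift}
0\le\bar\phi(i,d)-\bar\phi(i,0)\le dR/J .
\end{equation}

Let $q,b$ be positive integers with $q^2b\le J$. Independently of the code, choose the following disjoint sets of users uniformly at random: $q^2$ blocks of size $b$, a set $P$ of size $J-qb$, and a set $Q$ whose size is first drawn uniformly from $\{0,\dots,J-1\}$. They use at most $3J\le K$ users. Let $C$ consist of these choices and $Z_Q$. Let $V_k$ be the caches of block $k$. For a transversal $A$, let $T_A=T_D$, where the users of $P$ and of the blocks in $A$ request $W_1$ and all others request $W_2$. For every $B\subseteq[q^2]$,
\[
I(T_A;V_B\mid C)=\bar\phi\big(b|B\cap A|,\,b|B\setminus A|\big)-\bar\phi(0,0).
\]
Put $\eta=q^2bR/J$. By \eqref{shift}, Lemma \ref{L3} applies with $H_0=lM$, $w=G(qb)+\eta$ and $g=G(b)-\eta$. It gives $q(G(b)-\eta)\le\Lambda(G(qb)+\eta)$. Dividing by $qb$, we obtain
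\begin{equation}\label{rec}
\frac{G(b)}{b}\le\Lambda\frac{G(qb)}{qb}+\frac{(q+\Lambda)qR}{J}\le\Lambda\frac{G(qb)}{qb}+\frac{2\Lambda q^2R}{J}.
\end{equation}

Now take $q=\lfloor J^{1/(r+1)}\rfloor$ and apply \eqref{rec} for $b=1,q,\dots,q^{r-1}$. Since $\Lambda\ge2$ and $q\ge J^{1/(r+1)}/2$,
\[
1\le G(1)\le\Lambda^rR\Big(\frac1{q^r}+\frac{4q^2}J\Big)\le(2^r+4)\,\Lambda^rR\,J^{-(r-1)/(r+1)} .
\]
The bounds $2^r+4\le3\cdot2^r$ and $J\ge l/3$ complete the proof of Theorem \ref{T3}.

\section{Proof of Corollary \ref{C1}}\label{C}
We first record one point of \eqref{old}. The value $t=\lfloor K/(3l)\rfloor$ is allowed, since either $t=0$, or $K\ge3l$ and $t\le K/l-2$. The union bound gives $\binom{K-l}{t}/\binom Kt\ge1-lt/K\ge2/3$. This point therefore has memory at most $\frac32(1+Nt/K)\le2$ and load at most $\frac32K/(t+1)\le\frac92l$. Thus
\begin{equation}\label{base}
R^*(M)\le\Rl(M)\le\tfrac92\,l\qquad(M\ge2).
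\end{equation}

For a), \eqref{phi} gives $\log M\ge(l/\hat R)\log(1+N)$. Hence $\log M\to\infty$ and $\log N=o(\log M)$. Theorem \ref{T1} can then be used with $t=(1-o(1))\log M$, so $\Rl(M)\le(1+o(1))\hat R=o(l)$. Theorem \ref{T2}, applied to codes whose loads approach $\Rl(M)$, gives $\Rl(M)\ge(1-o(1))\hat R$.

For the lower bound in b), a code with $R\ge l/49$ has $R\ge R_0/49$. If $R<l/49$, Theorem \ref{T2} gives $R\ge\hat R/7$ and $R\ge N$, so $R\ge R_0/8$.

For the upper bound in b), put $x=\log M$. If $x\le8\log(1+N)$, then $R_0\ge l/8$ by \eqref{phi}, and \eqref{base} gives $\Rl(M)\le36R_0$. Otherwise $x>12$, and $t=\lceil x/4\rceil$ satisfies
\[
\log\big(N(t+1)2^{t+2}\big)\le x/8+2t+2\le5x/8+4\le x .
\]
Theorem \ref{T1} gives $\Rl(M)\le N+4\hat R$. Together with \eqref{base}, this yields $\Rl(M)\le\frac92R_0$.

For c), Theorem \ref{T3} gives $\liminf\log R^*(M)/\log l\ge1-2/(r+1)$ for every fixed $r$. Letting $r\to\infty$ and using \eqref{base} completes the proof.

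\end{document}
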